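# The radius of convergence of Newton methods for two classes of randomly perturbed nonsmooth equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how close to a solution the Newton method must start for equations of max-type functions and for smooth compositions of such functions. An independent Gaussian constant of standard deviation $\sigma\le1$ is added to every piece of each of the $m$ maxima. We assume that the solution is unique whenever it exists. We also assume that the number of pieces in a maximum, the Jacobians, their Lipschitz constants and the inverses of the Newton matrices at the solution are bounded independently of $m$. Then, with high probability, the method converges from every point within a distance of order $\sigma m^{-1/3}$, and the exponent $1/3$ is sharp. The neighbourhood used in the classical proofs can have radius of order $\sigma/m$. For a starting point that depends on the solution alone, a Euclidean distance $\sigma/(\log m)^{O(1)}$ suffices. A random choice of pieces replaces the exponent $1/3$ by any positive number, still with one linear system per step.

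*Keywords:* nonsmooth equations, Newton method, max-type function, composite function, radius of convergence, smoothed analysis

*MSC 2020:* 65H10, 90C33, 49M15

## 1. Introduction

Newton methods for a nonsmooth system $H(x)=0$ have the form

$$x^{k+1}=x^k-V_k^{-1}H(x^k). \tag{1.1}$$

The matrix $V_k$ is the Jacobian of a smooth piece in [11], an element of the Clarke generalized Jacobian in [15], and an element of the B-differential in [14]. For equations of max-type functions and their smooth compositions, Gao [7] showed that one may simply differentiate any pieces that attain the maxima. If all matrices so obtained at a solution $x^*$ are nonsingular, the method converges superlinearly in a neighbourhood of $x^*$.

The proof in [7] first shrinks this neighbourhood until no piece that is inactive at $x^*$ can become active. The combinatorial part of the problem is thus solved before the first step. With $m$ maxima, such a neighbourhood can have radius of order $1/m$ even for random data (Example 2.1).

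Larger regions of convergence are known under additional structure, such as M-matrices [2], [9] or an underlying smoothing operator [10]. In general the radius cannot be bounded below by condition numbers alone. Ben Gharbia and Gilbert [1] showed that the method can cycle on linear complementarity problems with a P-matrix of order three, and such a cycle can be scaled to any size. They also proved convergence for orders one and two.

In the present paper we determine the radius in the smoothed model of Spielman and Teng [16]. The pieces are prescribed, and their constant terms receive independent $N(0,\sigma^2)$ perturbations with $\sigma\le1$. We assume uniqueness of the solution and a uniform version of the hypotheses of [7], with Lipschitz derivatives and all constants bounded by a number $\kappa$. The results for both classes of equations are as follows.

1. The Newton and approximate Newton methods converge from **all** points within distance $\varepsilon$ of the solution, except with probability $\kappa^{O(1)}m(\varepsilon/\sigma)^3$. The dependence on $m$ and $\varepsilon$ is sharp, even for strictly convex quadratic programs.
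2. From **one** point at Euclidean distance at most $\varepsilon$, chosen as any Borel function of the solution, the Newton method converges except with probability $(\kappa\log m)^{O(1)}(\varepsilon/\sigma)^2$.
3. For fixed $\kappa$ and $\alpha>0$, a randomized Newton method converges with high probability from any given point within distance $\sigma m^{-\alpha}$.

The closest probabilistic work known to us concerns policy iteration, which is (1.1) for Bellman equations. Christ and Yannakakis [5] prove smoothed lower bounds. Loff and Skomra [12] obtain upper bounds for deterministic games by bounding from below the smallest gap between an active and an inactive piece. We condition on the data in a similar way, but our iterates may cross many kinks. We show that the nearly active pieces split into small, almost independent groups. Up to distances of order $\sigma m^{-1/3}$, no group is large enough to carry a cycle.

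The rest of this section contains the preliminaries. Section 2 treats equations of max-type functions, and Section 3 treats their smooth compositions.

We work with either of the following choices of norms.

- **(N1)** Vectors have the $\ell^p$ norm with $p=2$, and matrices have the spectral norm.
- **(N2)** Vectors have the $\ell^p$ norm for some $1\le p\le\infty$, and the norm of a matrix is the largest of its absolute row and column sums.

In both cases the matrix norm is submultiplicative, is compatible with the vector norm, dominates the spectral norm, and does not increase on passing to a submatrix. We write $A_{TS}$ for the submatrix with rows in $T$ and columns in $S$, and $I_T$ for the coordinate projector onto $T$.

We need the following consequence of the matrix Chernoff inequality [17, Theorem 1.1].

**Lemma 1.1.** *Let $X_1,\dots,X_l$ be independent positive semidefinite random matrices of order $d$, with $\|X_i\|_2\le R$ and $\|\sum\mathsf EX_i\|_2\le\mu$. Then*

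$$\mathsf P\Big(\Big\|\sum X_i\Big\|_2\ge tR\Big)\le d\Big(\frac{e\mu}{tR}\Big)^t,\qquad t>0.$$

The next proof uses the decoupling argument of [3] together with Lemma 1.1, a combination also used in [4].

**Lemma 1.2.** *Let $Q$ be a matrix of order $N$ with zero diagonal, entries of modulus at most $\tau$, and $\|Q\|\le\lambda$, where $\lambda\ge\tau>0$. Let a random set $S$ contain each index independently with probability at most $\pi$. Then for $t\ge1$,*

$$\mathsf P(\|Q_{SS}\|>8t\tau)\le 2N\,\frac{\lambda}{\tau}\Big(\frac{e\pi\lambda^2}{\tau^2}\Big)^t .$$

*Proof.* We may take $\tau=1$. Put $\beta=(e\pi\lambda^2)^t$. In case (N2), each of the $2N$ absolute row and column sums restricted to $S$ has mean at most $\pi\lambda$. By Lemma 1.1 with $d=1$, it exceeds $t$ with probability at most $\beta$, which suffices.

In case (N1), fix an index set $W$. For $a\notin W$, let $c_a$ be column $a$ of $Q$ restricted to the rows in $S\cap W$. By Lemma 1.1, all $\|c_a\|^2$ are at most $t$, except with probability $N\beta$. Given such a set $S\cap W$, apply Lemma 1.1 to $\sum_{a\in S\setminus W}c_ac_a^T$ with $R=t$ and $\mu=\pi\lambda^2$. We obtain

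$$\mathsf P(\|Q_{S\cap W,S\setminus W}\|>t)\le2N\beta .$$

Now choose $W$ uniformly at random. Since the diagonal vanishes, $Q_{SS}$ is four times the mean over $W$ of these submatrices, padded with zeros. Hence

$$\|Q_{SS}\|\le4t+4\lambda\,\mathsf P_W(\|Q_{S\cap W,S\setminus W}\|>t),$$

and Markov's inequality completes the proof. $\square$

## 2. Equations of max-type functions

Let $n\ge3$, and consider the system

$$\max_{j\in J_i}\big(f_{ij}(x)+b_{ij}\big)=0,\qquad i=1,\dots,n. \tag{2.1}$$

The functions $f_{ij}\colon\mathbb R^n\to\mathbb R$ are continuously differentiable, and the $b_{ij}$ are independent $N(0,\sigma^2)$ variables with $0<\sigma\le1$. We denote the left-hand side by $F(x)$. By a solution we mean a solution in a fixed open set $X\subset\mathbb R^n$.

For a *selection* $s\in J_1\times\dots\times J_n$, put

$$F_s(x)=\big(f_{is_i}(x)+b_{is_i}\big)_{i},\qquad V_s(x)=F_s'(x).$$

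The selection is *active* at $x$ if $F_s(x)=F(x)$. The differential of [7] is $\partial_*F(x)=\{V_s(x)\mid s\text{ is active at }x\}$.

Throughout this section we assume the following for some $\kappa\ge2$.

- **(A1)** Every $J_i$ has at most $\kappa$ elements. On every unit ball centred in $X$, every $V_s$ is bounded by $\kappa$ and is Lipschitzian with constant $\kappa$.
- **(A2)** For every value of $b$, the system has at most one solution. At a solution $x^*$, all $V\in\partial_*F(x^*)$ are nonsingular and satisfy $\|V^{-1}\|\le\kappa$.

The three methods that we study have the form

$$x^{k+1}=x^k-U_k^{-1}F_{s^k}(x^k). \tag{2.2}$$

In the *Newton method* of [7], $s^k$ is any selection active at $x^k$, and $U_k=V_{s^k}(x^k)$. In the *approximate Newton method*, $U_k$ is only close to this matrix. In the *randomized Newton method*, $U_k=V_{s^k}(x^k)$, the selection $s^0$ is active at $x^0$, and the indices $s_i^{k+1}$ are drawn independently and uniformly from

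$$\{j\in J_i\mid f_{ij}(x^{k+1})+b_{ij}\ge f_{is_i^k}(x^{k+1})+b_{is_i^k}\}.$$

Random switching of this kind has been used in policy iteration [13] and in quadratic programming [8]. All three methods satisfy, componentwise,

$$F_{s^{k+1}}(x^{k+1})\ge F_{s^k}(x^{k+1}). \tag{2.3}$$

Below, $c$ denotes sufficiently large absolute constants, and $C$ denotes numbers of the form $\kappa^c$. Both may change from line to line. We write $O(t)$ in vector identities for a vector of norm at most $Ct$.

Fix $b$, a solution $x^*$ and a selection $s^*$ active at $x^*$. Let $\mathcal A=\{(i,j)\mid j\in J_i,\ j\ne s_i^*\}$. For a piece $a=(i,j)\in\mathcal A$, which we say lies in row $i$, put

$$v_a(x)=f_{ij}(x)+b_{ij}-f_{is_i^*}(x)-b_{is_i^*},\qquad g_a=-v_a(x^*),\qquad y_a(x)=v_a(x)+g_a .$$

We call $g_a\ge0$ the *gap* of $a$. Let $T(s)=\{(i,s_i)\mid s_i\ne s_i^*\}$ be the set of wrong pieces of $s$. Let $\Pi$ be the matrix whose column $(i,j)\in\mathcal A$ is the $i$th unit vector. Then

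$$F_s=F_{s^*}+\Pi I_{T(s)}v. \tag{2.4}$$

The interactions between pieces are described by

$$M=I+DV_*^{-1}\Pi,\qquad\text{where } D=v'(x^*),\quad V_*=V_{s^*}(x^*).$$

The set $\mathcal A$ is a disjoint union of at most $\kappa$ sets $T(s)$. Hence $v'$ has norm and Lipschitz constant at most $2\kappa^2$ on the unit ball about $x^*$. Since $\|\Pi\|\le\kappa$, we have $\|M\|\le\Lambda:=3\kappa^4$.

The convergence theorems rest on four lemmas.

**Lemma 2.1.** *For every selection $s$, with $T=T(s)$,*

$$\|V_s(x^*)^{-1}\|\le\kappa,\qquad \|M_{TT}^{-1}\|\le\Lambda,\qquad \det M_{TT}\ge\Lambda^{-|T|}.$$

*Proof.* We can change $b$ so that $F(x^*)$ keeps its value and any prescribed nonempty sets of pieces are the active ones at $x^*$. This does not change the matrices $V_s(x^*)$, so (A2) gives the first bound.

By (2.4), $V_s(x^*)=V_*+\Pi I_TD$. Therefore

$$\det M_{TT}=\frac{\det V_s(x^*)}{\det V_*},\qquad M_{TT}^{-1}=\big(I-DV_s(x^*)^{-1}\Pi\big)_{TT}.$$

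This gives the second bound and $|\det M_{TT}|\ge\Lambda^{-|T|}$.

It remains to show that $\det V_s(x^*)$ has the same sign for two selections differing in one row. After changing $b$, we may suppose that these are the only active selections. Call them $s^*$ and $s$, with $T(s)=\{a\}$. The ratio of the determinants is $M_{aa}$.

Lower $b_a$ by $t\ge0$. The point $x^*$ remains a solution. By the implicit function theorem, the new $F_s$ has a zero $x(t)$ with $x(0)=x^*$. Let $w(t)$ be the value of the new $v_a$ at $x(t)$. Differentiation at $t=0$ gives

$$V_*\dot x+\Pi_a\dot w=0,\qquad \dot w=D_a\dot x-1,$$

where $\Pi_a$ is a column of $\Pi$ and $D_a$ is a row of $D$. Thus $M_{aa}\dot w=-1$. If $M_{aa}<0$, then $w(t)>0$ for small $t>0$, and $x(t)$ is a second solution. This contradicts (A2). $\square$

For a sequence (2.2), write

$$e^k=x^k-x^*,\qquad T_k=T(s^k),\qquad Z_k=\|e^k\|+\|I_{T_k}g\|.$$

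If $s^k$ is active at $x^k$, then $g_a\le y_a(x^k)$ for $a\in T_k$. Consequently,

$$Z_k\le C\|e^k\|\qquad\text{if $s^k$ is active and }\|e^k\|\le1. \tag{2.5}$$

**Lemma 2.2.** *Let $\delta\le\delta_0:=\kappa^{-c}$. Suppose that $Z_k\le\delta$ and $\|U_k-V_{s^k}(x^k)\|\le\delta$. Then the step (2.2) is well defined, and*

$$\|y(x^{k+1})+(M-I)I_{T_k}v(x^{k+1})\|\le C\delta Z_k. \tag{2.6}$$

*If (2.3) holds, then also*

$$Z_{k+1}\le C(\|I_{T_k}g\|+\delta Z_k)\le C_0Z_k,\qquad C_0=\kappa^c. \tag{2.7}$$

*Proof.* Write $s=s^k$ and $T=T_k$. We have $\|U_k-V_s(x^*)\|\le C\delta$, so $\|U_k^{-1}\|\le2\kappa$. Taylor's formula gives

$$F_s(x^k)=-\Pi I_Tg+V_s(x^*)e^k+O(\delta Z_k). \tag{2.8}$$

Hence $U_ke^{k+1}=\Pi I_Tg+O(\delta Z_k)$, and

$$\|e^{k+1}\|\le C(\|I_Tg\|+\delta Z_k)\le1.$$

Replacing $U_k$ by $V_s(x^*)$, we get

$$V_*e^{k+1}+\Pi I_T(De^{k+1}-g)=O(\delta Z_k).$$

Multiply by $DV_*^{-1}$ and use $y(x^{k+1})=De^{k+1}+O(\delta Z_k)$. This proves (2.6).

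By (2.3) and (2.4), with $y=y(x^{k+1})$,

$$0\le\Pi I_{T_{k+1}}g\le\Pi I_Tg+\Pi I_{T_{k+1}}y-\Pi I_Ty. \tag{2.9}$$

A selection has only one piece in each row. Thus $\|I_{T_{k+1}}g\|\le\|I_Tg\|+2\|y\|$, and (2.7) follows. $\square$

Let $S=\{a\in\mathcal A\mid g_a\le\rho\}$. We call the solution *$(\rho,\delta,r)$-separated* if $S$ can be partitioned into *blocks* of at most $r$ elements such that

- pieces in the same row belong to the same block;
- $M_{SS}$ differs from its block diagonal part by at most $\delta$ in norm.

For $r=0$ this means that $S$ is empty. We write $b^*=(b_{is_i^*})_i$.

**Lemma 2.3.** *Almost surely all gaps of a solution are positive. Let $r\ge0$ be an integer, $0<\delta\le1$, $\rho>0$ and $K=(\kappa(r+1)/\delta)^c$. There is an event of probability at most*

$$n(K\rho/\sigma)^{r+1},$$

*determined by $(s^*,b^*,S)$, outside which a solution has the following properties.*

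1. *It is $(\rho,\delta,r)$-separated, with blocks determined by $(s^*,b^*,S)$.*
2. *Given $(s^*,b^*,S)$, the gaps $g_a$, $a\in S$, are independent. Their densities satisfy $\varphi_a(u)\le3\varphi_a(u')$ for $0\le u\le u'\le\rho$.*

*Proof.* We may assume $\omega:=\rho/\sigma\le1$. Fix a selection $s^*$ and the values $b^*$. The map $F_{s^*}$ has at most one zero in $X$, since two zeros would both solve (2.1) when the other $b_{ij}$ are sufficiently negative. By (A2) and the implicit function theorem, this zero $x^*$ exists for an open set of values $b^*$ and depends continuously on $b^*$. In particular, $M$ is determined by $(s^*,b^*)$.

The point $x^*$ is a solution with $s^*$ active exactly when $b_a\le t_a$ for all $a\in\mathcal A$, where the thresholds $t_a$ are determined by $(s^*,b^*)$. In that case $g_a=t_a-b_a$. It follows that gaps are almost surely positive and that the active selection is almost surely unique. Conditionally on $(s^*,b^*)$, the $b_a$ are independent Gaussians truncated above at $t_a$.

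The standard normal density $\phi$ and distribution function $\Phi$ satisfy $\phi(t)\le(1+|t|)\Phi(t)$ for $t\le0$, and $\max\phi\le\Phi(t)$ for $t\ge0$. Therefore

$$\mathsf P(a\in S\mid s^*,b^*)\le\lambda_a\omega,\qquad \lambda_a:=1+\max(0,-t_a/\sigma).$$

Since $\lambda_a\le1+|b_a|/\sigma$, we also have

$$\mathsf E\sum_{a\in\mathcal A}\lambda_a^l\le\kappa n(1+\sqrt l)^l,\qquad l=1,2,\dots, \tag{2.10}$$

where the sum is zero when there is no solution.

Put $\tau=\delta/(17(r+1))$. Join distinct pieces $a,a'$ by an edge if they lie in the same row or if $\max(|M_{aa'}|,|M_{a'a}|)>\tau$. The degrees of this graph are at most $d=\kappa+2\Lambda^2/\tau^2$. Take as blocks the components of the subgraph induced on $S$.

A block with more than $r$ elements contains a connected set $R$ of exactly $r+1$ elements. Each vertex lies in at most $d^{2r}$ such sets, as one sees by walking around a spanning tree. The conditional probability that $R\subset S$ is at most

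$$\omega^{r+1}\prod_{a\in R}\lambda_a\le\omega^{r+1}\sum_{a\in R}\lambda_a^{r+1}.$$

Thus an oversized block occurs with probability at most $d^{2r}\omega^{r+1}\mathsf E\sum_a\lambda_a^{r+1}$.

By Markov's inequality, some $\lambda_a$ exceeds $\omega^{-1/2}$ with probability at most $\omega^{r+1}\mathsf E\sum_a\lambda_a^{2r+2}$. Suppose that none does.

Let $Q$ be obtained from $M$ by setting the diagonal and the entries on edges to zero. Its entries have modulus at most $\tau$, and $\|Q\|\le\lambda:=(d+2)\Lambda$. Apply Lemma 1.2 with $\pi=\omega^{1/2}$ and $t=2r+2$. It gives $\|Q_{SS}\|\le16(r+1)\tau$, except with conditional probability

$$2\kappa n(\lambda/\tau)(e\lambda^2/\tau^2)^{2r+2}\omega^{r+1}.$$

By (2.10), the three exceptional probabilities add up to at most $n(K\omega)^{r+1}$.

Outside these events, $M_{SS}$ and $Q_{SS}$ agree off the blocks, and the block diagonal part of $Q_{SS}$ has norm at most $r\tau$. This proves property 1. On $[0,\rho]$ we have $(\log\varphi_a)'(u)=(t_a-u)/\sigma^2\ge-\lambda_a/\sigma$. Since $\lambda_a\omega\le1$, property 2 follows. $\square$

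Part (c) of the next lemma is a version, stable under errors, of the convergence in dimension two proved in [1].

**Lemma 2.4.** *Let the solution be $(\rho,\delta,r)$-separated, with $r\ge1$ and $\rho\le\delta\le\delta_0$. Consider steps satisfying (2.2), (2.3) and $\|U_k-V_{s^k}(x^k)\|\le\delta$, with $Z_k\le\rho$ at all indices involved. There are vectors $\xi^k\in\mathbb R^S$ with*

$$\|\xi^k\|\le C\delta Z_k \tag{2.11}$$

*such that the following holds for each block $B$. Put*

$$h_k=\max\{g_a\mid a\in T_k\cap B\},\qquad \eta_k=\max_{a\in B}|\xi_a^k|,$$

*with $h_k=0$ if $T_k\cap B$ is empty.*

(a) *$h_{k+1}\le Cr(h_k+\eta_k)$.*

(b) *If $v_a(x^{k+1})\ge0$ for all $a\in T_k\cap B$, then $h_k\le C^r\eta_k$.*

(c) *If $r=2$ and the selections $s^1,s^2,s^3$ are active, then $h_3\le C(\eta_0+\eta_1+\eta_2)$.*

(d) *Suppose that $\delta\le1/(Cr)$, that $s^{k+1}$ is active, and that each gap in $T_k\cap B$ differs from every other gap in $B$ by a factor greater than $1/\delta$. Then $h_{k+1}\le\delta h_k+Cr^2\eta_k$.*

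*Proof.* The bound $Z_k\le\rho$ implies $T_k\subset S$. Restrict the vector in (2.6) to $S$, replace $M_{SS}$ by its block diagonal part, and call the result $\xi^k$. Since $\|I_{T_k}v(x^{k+1})\|\le CZ_k$, it satisfies (2.11). With $T=T_k\cap B$ and $v=v(x^{k+1})$, its definition reads

$$M_{TT}v_T=\xi_T^k-g_T,\qquad v_a=\xi_a^k-g_a-M_{aT}v_T\quad(a\in B\setminus T). \tag{2.12}$$

Lemma 2.1 applies to $T$ and to all its subsets.

(a) By (2.12), $|v_a+g_a|\le Cr(h_k+\eta_k)$ for $a\in B$. Now apply (2.9) to the rows that meet $B$.

(b) We first prove an auxiliary inequality. Let $R$ be a matrix of order at most $r$, whose columns have Euclidean length at most $\Lambda$ and whose principal minors are at least $\Lambda^{-r}$. Then, for $\eta\ge0$,

$$z\ge0,\quad Rz\le\eta\mathbf 1\quad\Longrightarrow\quad\|z\|_\infty\le\sqrt r\,\Lambda^{2r}\eta. \tag{2.13}$$

Indeed, on the support of $z$ we have $(R+\Delta)z=\eta\mathbf 1$ for a diagonal matrix $\Delta\ge0$. Expansion in principal minors gives $\det(R+\Delta)\ge\Lambda^{-r}\prod(1+\Delta_{aa})$. By Hadamard's inequality, the numerators in Cramer's rule are at most $\sqrt r\,\eta\Lambda^r\prod(1+\Delta_{aa})$. This proves (2.13).

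Apply it with $R=M_{TT}$, $z=v_T$ and $\eta=\eta_k$. Then (b) follows from $g_T=\xi_T^k-M_{TT}v_T$.

(c) Write $T_k'=T_k\cap B$ and $\eta=\eta_0+\eta_1+\eta_2$. Since the selections are active, $v_a(x^{k+1})\ge0$ for $a\in T_{k+1}'$. If $T_k'\subset T_{k+1}'$ for some $k\le2$, then (b) and (a) give the assertion. It is also clear if $T_3'$ is empty.

In the only remaining case, $B=\{a,a'\}$ and $(T_1',T_2',T_3')=(\{a\},\{a'\},\{a\})$. By (2.12), the inequalities $v_a(x^3)\ge0$ and $v_{a'}(x^2)\ge0$ imply

$$\begin{pmatrix}M_{a'a'}&-M_{aa'}\\-M_{a'a}&M_{aa}\end{pmatrix}\begin{pmatrix}g_a\\g_{a'}\end{pmatrix}\le2\Lambda\eta\mathbf 1. \tag{2.14}$$

If $a$ and $a'$ lie in different rows, this matrix has the principal minors of $M_{BB}$, to which Lemma 2.1 applies.

If they lie in the same row, then $M_{aa'}=M_{aa}-1$ and $M_{a'a}=M_{a'a'}-1$. A positive off-diagonal entry in (2.14) may be replaced by zero, which makes the matrix triangular. If there is no such entry, the determinant is $M_{aa}+M_{a'a'}-1\ge1$.

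In every case (2.13) gives $g_a\le C\eta$.

(d) If $h_k\le8r\Lambda^4\eta_k$, use (a). Otherwise choose $a\in T$ with $g_a=h_k$. The entry $(M_{TT}^{-1})_{aa}$ is positive, being a ratio of principal minors. Its reciprocal is a Schur complement, which is at most $2\Lambda^3$. Hence (2.12) gives

$$v_a\le-\frac{h_k}{2\Lambda^3}+r\Lambda(\eta_k+\delta h_k)<0,$$

so $a\notin T_{k+1}$. By (a), $h_{k+1}\le h_k/\delta$. No other gap in $B$ lies in $[\delta h_k,h_k/\delta]$, so $h_{k+1}\le\delta h_k$. $\square$

We now give the convergence theorems. Their assertions concern the solution $x^*$ whenever it exists. The first theorem covers all starting points in a ball at once.

**Theorem 2.1.** *Assume (A1) and (A2), with the norms (N1) or (N2). Let $\varepsilon>0$, $0<\theta\le1/2$ and $K=(\kappa/\theta)^c$. Outside an event of probability at most*

$$Kn(\varepsilon/\sigma)^3,$$

*the following holds for every $x^0$ with $\|x^0-x^*\|\le\varepsilon$, every choice of active selections, and all $U_k$ with $\|U_k-V_{s^k}(x^k)\|\le1/K$. The iteration (2.2) is well defined, and*

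$$\|x^k-x^*\|\le\kappa^c\,\theta^{\lfloor k/4\rfloor}\|x^0-x^*\|,\qquad k\ge0.$$

*For the Newton method, the convergence is Q-quadratic.*

*Proof.* Put $\delta=\theta/C_1$ and $\rho=C_1\varepsilon$, where $C_1=\kappa^c$ is sufficiently large. We may assume $\rho\le\delta$, since otherwise the asserted probability bound exceeds one. By Lemma 2.3, outside an event of the stated probability, the gaps are positive and the solution is $(\rho,\delta,2)$-separated.

By (2.5) and (2.7), the first four steps are well defined, and $Z_k\le C\|e^0\|\le\rho$ for $k\le4$. Take the $\ell^p$ norm over the blocks in Lemma 2.4(c). This gives

$$\|I_{T_3}g\|\le C(\|\xi^0\|+\|\xi^1\|+\|\xi^2\|)\le C\delta\|e^0\|.$$

By (2.7), $\|e^4\|\le C\delta\|e^0\|\le\theta\|e^0\|$. Repeating the argument from $x^4,x^8,\dots$, we obtain

$$Z_k\le C\theta^{\lfloor k/4\rfloor}\|e^0\|. \tag{2.15}$$

Since the gaps are positive, $T_k$ is eventually empty. From then on, the Newton method is the classical one for the smooth equation $F_{s^*}(x)=0$. $\square$

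**Example 2.1 (sharpness).** Following [6], take

$$A=\begin{pmatrix}4&5&-5\\5&9&-5\\-5&-5&7\end{pmatrix},\qquad \bar q=\begin{pmatrix}-2\\-1\\3\end{pmatrix}.$$

The leading principal minors are $4$, $11$ and $2$, so $A$ is positive definite. The Newton method for $\min(z,Az+\bar q)=0$ has the cycle

$$(0,0,0)\to(13/11,-6/11,0)\to(-1/3,0,-2/3)\to(0,0,0).$$

The values of $Az+\bar q$ at these points are $(-2,-1,3)$, $(0,0,-2/11)$ and $(0,2/3,0)$. There are no ties, so the origin lies on a cycle for all $q$ in an open cone around $\bar q$.

Let $3$ divide $n$, and form $n/3$ independent copies of the system

$$\max(-x+b^1,\,-Ax+b^2)=0,\qquad x\in\mathbb R^3.$$

Assumptions (A1) and (A2) hold with an absolute $\kappa$ for both choices of norms. In the variable $z=x-b^1$, each copy is the preceding problem with the centred nondegenerate Gaussian vector $q=Ab^1-b^2$.

Let $\varepsilon\le\sigma$. With probability at least $\gamma(\varepsilon/\sigma)^3$, where $\gamma>0$ is absolute, $q$ lies in the cone and the solution $z$ has norm at most $\varepsilon$. Start that copy at $z=0$ and all other copies at their solutions. We conclude that the ball of radius $\varepsilon$ about $x^*$ contains a point of a cycle with probability at least

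$$1-\exp\big(-\gamma n(\varepsilon/\sigma)^3/3\big).$$

This matches Theorem 2.1.

A copy also satisfies $0<q_1<\varepsilon$ and $q_2,q_3>0$ with probability of order $\varepsilon/\sigma$. Its solution is then $z=0$, and a wrong piece is active at $(-\varepsilon,0,0)$. Hence the largest ball on which the active selection is correct typically has radius at most of order $\sigma/n$.

The bad starting points in this example were chosen with knowledge of the gaps. The next theorem shows that, without such knowledge, the dimension enters only logarithmically.

**Theorem 2.2.** *Assume (A1) and (A2), with the norms (N1). Let $\psi\colon\mathbb R^n\to\mathbb R^n$ be a Borel map with $\|\psi(x)-x\|\le\varepsilon$ for all $x$. Start the Newton method at $x^0=\psi(x^*)$, taking the least active index in each row. Outside an event of probability at most*

$$(\kappa\log n)^c(\varepsilon/\sigma)^2,$$

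*the method is well defined, satisfies $\|x^k-x^*\|\le\kappa^c2^{-k/2}\varepsilon$, and converges Q-quadratically.*

*Proof.* If $\varepsilon\le\sigma/n$, apply Theorem 2.1 with $\theta=1/4$. Otherwise put

$$r=\lceil3\log n\rceil,\qquad \delta=\frac1{C_1r^3},\qquad \rho=\frac{\sigma}{eK},$$

where $C_1=\kappa^c$ is sufficiently large and $K$ is the constant of Lemma 2.3. Then $\rho\le\delta$. The exceptional event of that lemma has probability at most $n^{-2}\le(\varepsilon/\sigma)^2$. We may assume $\varepsilon\le\rho/C_1$, since otherwise the asserted bound exceeds one.

Condition on values of $(s^*,b^*,S)$ outside the exceptional event. This fixes $x^*$, $x^0$, the map $y$ and the blocks. Choose $C_2=\kappa^c$, independently of $C_1$, so that (2.5) and (2.7) give

$$\|e^k\|\le C_22^{-k/2}\varepsilon \tag{2.16}$$

for $k=0,1$. Stop the iteration at the first violation of (2.16). At each earlier index $k$, the next step is well defined, $Z_k,Z_{k+1}\le\rho$, and $\|y(x^k)\|\le\rho/2$.

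Say that $a\in S$ is *exposed* at the first time $k$ at which $g_a\le y_a(x^k)$, and reveal its gap at that time. A piece of $\mathcal A$ that has not been exposed cannot be active. Hence the information revealed before time $k$ determines $x^0,\dots,x^k$, and it determines whether the iteration has stopped.

Given this information, the unexposed gaps remain independent. Each is conditioned only to exceed $\max_{l<k}y_a(x^l)\le\rho/2$. By property 2 of Lemma 2.3, each is at most $u\ge0$ with conditional probability at most $6u/\rho$.

Say that a *collision* occurs at time $k$ if two distinct pieces $a,a'$ of one block, neither exposed before time $k$, satisfy

$$g_a\le y_a(x^k),\qquad g_{a'}\le y_a(x^k)/\delta.$$

Its conditional probability is at most $36r\|y(x^k)\|^2/(\delta\rho^2)$. By (2.16), the probability of any collision before the stop is at most

$$\frac{Cr\varepsilon^2}{\delta\rho^2}\le(\kappa\log n)^c(\varepsilon/\sigma)^2.$$

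Suppose that no collision occurs. Take $a\in T_k$ and another piece of its block. Whichever of the two was exposed first has a gap smaller than $\delta$ times the gap of the other. Thus Lemma 2.4(d) applies to every block, and $\|I_{T_{k+1}}g\|\le Cr^3\delta Z_k$. By (2.5) and (2.7),

$$\|e^{k+2}\|\le Cr^3\delta\|e^k\|\le\tfrac12\|e^k\|.$$

Consequently (2.16) is never violated. Quadratic convergence follows as in Theorem 2.1. $\square$

Randomizing the selections removes the obstruction of Example 2.1, even for starting points chosen with knowledge of all the data.

**Theorem 2.3.** *Assume (A1) and (A2), with the norms (N1) or (N2), and let $\alpha>0$. There is a constant $K$, depending only on $\kappa$, $\alpha$ and $p$, such that the following holds for all $b$ outside an event of probability at most $K/n$. For every $x^0$ with*

$$\|x^0-x^*\|\le\sigma n^{-\alpha},$$

*with probability at least $1-Kn^{-\alpha/4}$ over its own choices, the randomized Newton method is well defined, satisfies $\|x^k-x^*\|\le\sigma2^{-k/K}$, and converges Q-quadratically.*

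*Proof.* If $p=\infty$, replace it by $\max(1,4/\alpha)$. The assumptions remain valid, and the initial distance grows by a factor of at most $n^{\alpha/4}$. It therefore suffices to treat finite $p$ and $\|e^0\|\le\sigma n^{-3\alpha/4}$. By enlarging $K$, we may also assume that $n$ is large.

Put $r=\lceil8/\alpha\rceil$, $\rho=\sigma n^{-\alpha/4}$ and $L=l(r+1)+1$. The integer $l$ and the number $\delta\le\delta_0$ will be chosen independently of $n$, so that $\rho\le\delta$ for large $n$. By Lemma 2.3, we may assume that the gaps are positive and the solution is $(\rho,\delta,r)$-separated. In this proof, $C'$ denotes constants depending only on $\kappa$, $r$ and $p$.

Consider $L$ steps from any pair $(x^0,s^0)$ with $C_0^LZ_0\le\rho$. By (2.7), Lemma 2.4 applies throughout. Fix a block $B$ and let $\eta=\max_{k<L}\eta_k$. The numbers $h_k$ take at most $r+1$ values, so their running maximum increases at most $r$ times. Lemma 2.4(a) therefore gives

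$$h_{L-1}\le C'(h_k+\eta),\qquad 0\le k<L. \tag{2.17}$$

Call step $k$ *good* if either $v_a(x^{k+1})\ge0$ for all $a\in T_k\cap B$, or $T_{k+1}\cap B$ is a proper subset of $T_k\cap B$. Given the past, a step is good with probability at least $\kappa^{-r}$. Indeed, if $v_a(x^{k+1})<0$ for some $a\in T_k\cap B$, the row of $a$ may return to its index in $s^*$ while the other rows meeting $B$ keep their indices.

Among $r+1$ consecutive good steps, at least one is of the first kind. By Lemma 2.4(b) and (2.17),

$$h_{L-1}\le C'(\chi_Bh_0+\eta),$$

where $\chi_B$ is the indicator of an event of probability at most $\beta=(1-\kappa^{-r(r+1)})^l$.

Take the $\ell^p$ norm over the blocks, and use Jensen's inequality, (2.7) and (2.11). We obtain

$$\mathsf EZ_L\le C'\big(\beta^{1/p}+LC_0^L\delta\big)Z_0.$$

Choose first $l$ and then $\delta$ so that the right-hand side is at most $Z_0/2$.

Put $u=\sigma n^{-\alpha/2}$. For large $n$ we have $2C_0^Lu\le\rho$. Hence the sequence $2^jZ_{jL}$, stopped when it first exceeds $u$, is a nonnegative supermartingale. It ever exceeds $u$ with probability at most $Z_0/u\le Cn^{-\alpha/4}$. If it does not, (2.7) gives $Z_k\le\sigma2^{-k/L}$ for all $k$. Quadratic convergence follows as before. $\square$

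**Remark 2.1.** Fix $\kappa$, $p$ and $\alpha>0$, and let $n\to\infty$. By Lemma 2.3 with $r=0$, all gaps exceed $\sigma n^{-2}$ with probability tending to one.

Take $\theta=n^{-\alpha/c}$ in (2.15), where $c$ is the constant of Theorem 2.1. With probability tending to one, the Newton method then identifies $s^*$ from every point within distance $\sigma n^{-1/3-\alpha}$ in at most $4\lceil2c/\alpha\rceil$ steps. This number does not depend on $n$. Likewise, the randomized method identifies $s^*$ from distance $\sigma n^{-\alpha}$ in $O(\log n)$ steps. For affine pieces, one further step gives the exact solution.

For complementarity problems it is enough to perturb the right-hand side.

**Corollary 2.1.** *Let $\|A\|_2\le1$ and $z^TAz\ge\mu\|z\|_2^2$ for all $z$, where $\mu>0$. Let $q$ have distribution $N(\bar q,\sigma^2I)$, with $\bar q$ arbitrary and $\sigma\le1$. Then Theorems 2.1–2.3 hold for $\min(z,Az+q)=0$ in the norms (N1), with $\kappa=3/\mu$ and with $\sigma/\sqrt2$ in place of $\sigma$. In Theorem 2.2, the map $\psi$ is required to be a translation.*

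*Proof.* Write $q=q'+Ab^1-b^2$ with independent vectors

$$b^1,b^2\sim N(0,\tfrac12\sigma^2I),\qquad q'\sim N(\bar q,\tfrac12\sigma^2(I-AA^T)).$$

Condition on $q'$. In the variable $x=z+b^1$, the problem becomes $\max(-x+b^1,-Ax-q'+b^2)=0$. It is uniquely solvable because $A$ is positive definite. Principal submatrices of $A$ have inverses of norm at most $1/\mu$, so $\|V_s^{-1}\|\le1+2/\mu\le\kappa$. Thus (A1) and (A2) hold. $\square$

## 3. Equations of smooth compositions of max-type functions

Now let $F\colon\mathbb R^n\to\mathbb R^m$, with $m\ge3$, have the components

$$\max_{j\in J_i}\big(f_{ij}(x)+b_{ij}\big),\qquad i=1,\dots,m,$$

where the $b_{ij}$ are as before. Let $G\colon\mathbb R^m\to\mathbb R^n$ be continuously differentiable. We consider the system

$$G(F(x))=0. \tag{3.1}$$

A solution is required to satisfy $x^*\in X$ and $F(x^*)\in Y$, where $X$ and $Y$ are fixed open sets. We keep the notation for selections and gaps, and we assume the following.

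- **(B1)** Condition (A1) holds. On every unit ball centred in $Y$, the Jacobian $G'$ is bounded by $\kappa$ and is Lipschitzian with constant $\kappa$.
- **(B2)** For every $b$, the system has at most one solution. At a solution $x^*$, all $W\in G'(F(x^*))\,\partial_*F(x^*)$ are nonsingular and satisfy $\|W^{-1}\|\le\kappa$.

The three methods now have the form

$$x^{k+1}=x^k-\big[G'(F_{s^k}(x^k))\,U_k\big]^{-1}G(F_{s^k}(x^k)), \tag{3.2}$$

with $s^k$ and $U_k\in\mathbb R^{m\times n}$ chosen as in Section 2. For active selections, these are the Newton and approximate Newton methods of [7, Section 3].

**Example 3.1.** Consider $x+F^1(x)-F^2(x)=0$, where $F^1$ and $F^2$ are vectors of $n$ max-type functions. This has the form (3.1) with $m=3n$ and $G(u^0,u^1,u^2)=u^0+u^1-u^2$. Suppose that the Jacobians of all selections of $F^1$ and $F^2$ have norms at most $\gamma_1$ and $\gamma_2$ everywhere, with $\gamma_1+\gamma_2<1$. The contraction principle and the Neumann series give (B2) for every $\kappa\ge(1-\gamma_1-\gamma_2)^{-1}$.

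At a solution of (3.1), put

$$\Gamma=G'(F(x^*)),\qquad W_s=\Gamma V_s(x^*),\qquad M=I+DW_{s^*}^{-1}\Gamma\Pi,\qquad \Lambda=3\kappa^5.$$

**Lemma 3.1.** *Under (B1) and (B2), Lemmas 2.1–2.4 hold for (3.1) and (3.2) with these definitions. In Lemma 2.1, $W_s$ replaces $V_s(x^*)$. In Lemma 2.3, $m$ replaces $n$.*

*Proof.* We have $\|M\|\le\Lambda$ and $W_s=W_{s^*}+\Gamma\Pi I_{T(s)}D$. The changes of $b$ in the proof of Lemma 2.1 preserve $F(x^*)$, and hence they preserve $\Gamma$. The implicit function theorem is now applied to $G\circ F_s$, and it gives $W_{s^*}\dot x+\Gamma\Pi_a\dot w=0$. Thus that proof holds with $W_s$ and $\Gamma\Pi$ in place of $V_s(x^*)$ and $\Pi$.

Under the hypotheses of Lemma 2.2, with $s=s^k$ and $T=T_k$,

$$F_s(x^k)=F(x^*)-\Pi I_Tg+V_s(x^*)e^k+O(\delta Z_k).$$

In particular, $F_s(x^k)$ lies within $CZ_k\le1$ of $F(x^*)$. By (B1),

$$G(F_s(x^k))=-\Gamma\Pi I_Tg+W_se^k+O(\delta Z_k),\qquad \|G'(F_s(x^k))U_k-W_s\|\le C\delta.$$

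These replace (2.8) and the estimate preceding it. They yield the same bound on $e^{k+1}$ and the identity

$$W_{s^*}e^{k+1}+\Gamma\Pi I_T(De^{k+1}-g)=O(\delta Z_k).$$

Multiplication by $DW_{s^*}^{-1}$ gives (2.6). Inequality (2.9) does not involve $G$, so (2.7) also holds.

For fixed $(s^*,b^*)$, the map $G\circ F_{s^*}$ has at most one zero $x\in X$ with $F_{s^*}(x)\in Y$. Otherwise (B2) would fail when the other $b_{ij}$ are sufficiently negative. Hence $(s^*,b^*)$ determines $x^*$, $\Gamma$, $M$ and the thresholds $t_a$, and the proof of Lemma 2.3 applies with $|\mathcal A|\le\kappa m$.

Finally, the proof of Lemma 2.4 uses only Lemmas 2.1 and 2.2, inequality (2.9), and the equality of the columns of $M-I$ that belong to pieces in one row. The last property holds for the new $M$ as well. $\square$

**Theorem 3.1.** *Assume (B1) and (B2). Then Theorems 2.1, 2.2 and 2.3 hold for the system (3.1) and the methods (3.2), in the same norms as before and with $m$ in place of $n$ in all bounds. In particular, the Newton method converges Q-quadratically from every point within distance $\varepsilon$ of the solution, outside an event of probability at most $\kappa^cm(\varepsilon/\sigma)^3$. The resulting order $\sigma m^{-1/3}$ of the radius cannot be improved.*

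*Proof.* The proofs of the three theorems use Lemmas 2.1–2.4, which hold by Lemma 3.1. The proof of Theorem 2.2 also uses the fact that a step depends only on the selected pieces, and this is true of (3.2). For the change of norm in Theorem 2.3, note that $n\le m$ because $\Gamma V_{s^*}(x^*)$ is nonsingular. Once $s^k=s^*$, the exact iteration is the classical Newton method for $G\circ F_{s^*}$, whose Jacobian is locally Lipschitzian. Sharpness follows from Example 2.1, with $G$ the identity. $\square$

**Remark 3.1.** The results are local, and we have not optimized the powers of $\kappa$. They give no useful bound when $\kappa$ grows like a large power of $m$. We do not know whether the logarithmic factor in Theorem 2.2 can be removed.
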